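\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{Soft regression trees: a formula for the approximation depth\\ and a nearly optimal construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft regression trees with single leaf node predictions route each input vector through a sequence of oblique splits to a constant or affine model. Consolo, Amaldi and Manno showed that they approximate every continuous function on a compact set, with no estimate of the depth. In this work, we determine the least depth needed for each individual target. If the target is within $\varepsilon/2$ of a polynomial $q$ of degree $n$ on a convex body, the least depth for uniform error $\varepsilon$ equals $W=\frac14\max\log_2\det(I+H^2/\varepsilon^2)$ up to an additive error $O(\log n+\log(2+W))$. Here $H$ is the Hessian of $q$ for affine leaves and its bordered Hessian for constant leaves. No convexity or nondegeneracy of $q$ is assumed. The same formula gives the logarithm of the number of pieces in an optimal cover by arbitrary convex sets, so complete trees are nearly as efficient as such covers. For every real-analytic target the least depth is $\frac r2\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$, where $r$ is the maximal rank of its Hessian or bordered Hessian. An explicit rational function of three variables shows that the $\log\log$ term cannot be removed.
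\end{abstract}

\section{Introduction}\label{sec:intro}

A regression tree is easy to interpret and to evaluate as long as it is shallow. In the soft regression trees (SRTs) of \citet{CAM}, every branch node carries a logistic function of an affine form. An input vector follows the more probable branch at each node and receives the output of the single leaf node that it reaches. The tree is complete, so a depth $D$ means $D$ tests per prediction and $2^D$ leaf models to train. The constant in front of the depth is therefore the exponent of the model size.

Theorem~1 of \citet{CAM} states that, for every continuous $g$ on a compact set $\X\subset\R^p$ and every $\varepsilon>0$, some SRT with constant leaves is uniformly within $\varepsilon$ of $g$. It does not say how deep this tree must be. A uniform grid gives an upper bound, but it ignores the geometry of $g$. The best cells may be long, thin and differently oriented at different points, and a hyperplane that separates some of them cuts through others.

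In this work, we replace the density statement by a two-sided formula for the least depth (Theorem~\ref{th:main}). It holds for every target and every tolerance, with an explicit remainder, and it shows that SRTs lose little against arbitrary covers by convex sets. For every $C^\infty$ target it identifies the leading constant of the depth as half the maximal rank of a Hessian matrix (Theorem~\ref{th:rank}). For analytic targets the remainder is $O(\log\log(1/\varepsilon))$, and this order is attained (Theorem~\ref{th:sharp}).

Section~\ref{sec:previous} reviews earlier results. Section~\ref{sec:results} recalls the model and states the three theorems. Section~\ref{sec:scheme} describes the construction of the trees and derives Theorem~\ref{th:main}. Section~\ref{sec:conclusions} discusses what remains open. The other proofs are given in the Appendices.

\section{Previous work}\label{sec:previous}

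\citet{LLX} and \citet{LXY} prove that oblique trees with affine leaves and cells of diameter $\delta$ approximate $C^2$ functions with error $O(\delta^2)$. This corresponds to depth $\frac p2\log_2(1/\varepsilon)+O(1)$. \citet{CCK} obtain mean square bounds for oblique trees on libraries of ridge expansions. These are upper bounds over classes of targets.

The closest results concern free partitions. For piecewise constants on $N$ convex cells, \citet{Davydov} obtains the error $O(N^{-2/(p+1)})$ by slicing small cubes orthogonally to the gradient. He shows that this order cannot be improved if the Hessian is definite somewhere, and \citet{DKS} extend the upper bound to a range of Sobolev spaces. For higher degrees, anisotropic mesh theory chooses the cells from the Hessian or from a largest admissible ellipse \citep{CM,Mirebeau}. Its asymptotic constant for affine elements involves the Hessian determinant, so it does not give the order of approximation when that determinant vanishes identically. For convex quadratics and tangent planes, the exponent is given by the rank \citep{Pirani}. In that case the degenerate directions do not vary with the point.

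Where the Hessian has constant rank, the gradient is constant along affine subspaces \citep{HN}. Covers of degenerate graphs by almost flat parallelepipeds are studied in decoupling theory \citep{LY1,LY2}, with no requirement that they come from a tree. \citet{AFM} use hierarchies of overlapping ellipsoids for approximate membership in a convex body, and their structure is a directed acyclic graph. In general, partitions can be much larger than the family of objects that they separate. The classical examples use skew lines \citep{Chazelle,PY}, as does our Theorem~\ref{th:sharp}.

Several of our tools are borrowed. The convexity of norms of polynomials along geodesics of positive definite matrices goes back to \citet{KN}, and \citet{Gressman} applies it to affine curvature. Lemma~\ref{lem:psh} is a minimum principle of the type of \citet{Kiselman} and \citet{Loeb}. We prove it by spectral factorization, as in the complex interpolation of families of norms \citep{CCRSW}. The last step of Lemma~\ref{lem:generic} is the ellipsoid argument for self-concordant functions \citep{NN}. To our knowledge, the depth formula, the construction that attains it and the logarithmic gap between trees and covers for a fixed analytic target are new.

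\section{The depth of soft regression trees with single leaf node predictions}\label{sec:results}

Throughout, $\log$ is the logarithm to base $2$. The closed Euclidean unit balls of $\R^p$ and $\C^p$ are $B$ and $\B$, the Euclidean norm is $|\cdot|$, and the operator norm is $\|\cdot\|$. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{The model and three measures of complexity}

A logistic gate is at least $1/2$ exactly when its affine argument is nonnegative. The prediction of an SRT is thus that of a complete binary tree with hyperplane splits. We send ties to the left, so that every input reaches one leaf node. The leaf nodes carry polynomials of degree at most $k\in\{0,1\}$. The cases $k=0$ and $k=1$ are the classes $\mathbb H$ and $\mathbb M$ of \citet{CAM}. An incomplete tree can be completed without changing its depth or its predictions.

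For $g:\X\to\R$, let $D_k(g,\varepsilon)$ be the least depth of an SRT whose prediction is within $\varepsilon$ of $g$ at every point of $\X$. Let $N_k(g,\varepsilon)$ be the least number of convex sets $Y_i$ that cover $\X$ and admit polynomials $\ell_i$ of degree at most $k$ with $|g-\ell_i|\le\varepsilon$ on $Y_i\cap\X$. These sets may overlap. Since the cells of a tree are convex,
\[
\log N_k(g,\varepsilon)\le D_k(g,\varepsilon).
\]

The third quantity is explicit. For a twice differentiable $f$, put
\[
H_1f=\nabla^2f,\qquad H_0f=\begin{pmatrix}\nabla^2f&\nabla f\\ \nabla f^T&0\end{pmatrix}.
\]
The matrix $H_kf$ has order $p_k=p+1-k$. For a real symmetric matrix $Z$ with eigenvalues $\lambda_i$, let
\[
\Theta(Z)=\tfrac14\log\det(I+Z^2)=\tfrac14\sum_i\log(1+\lambda_i^2),
\]
and define
\[
W_k(f,\varepsilon)=\sup_{x\in\X}\Theta\big(H_kf(x)/\varepsilon\big).
\]
By the Cauchy--Binet formula,
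\begin{equation}\label{eq:CB}
\det(I+Z^2)=1+\text{the sum of the squares of all the minors of $Z$}.
\end{equation}

We call $\X$ \emph{$\kappa$-thick} if $\X\subset B$ and $\X$ is a union of convex bodies, each containing a ball of radius $\kappa>0$. After scaling, every finite union of convex bodies is $\kappa$-thick for some $\kappa$. By John's theorem, every convex body is $1/p$-thick in suitable affine coordinates.

\subsection{Quantitative universal approximation property}

\begin{theorem}\label{th:main}
Let $\X$ be $\kappa$-thick, let $g\in C(\X)$, $\varepsilon>0$ and $k\in\{0,1\}$. Let $q$ be any real polynomial of degree at most $n$, $n\ge1$, with $|g-q|\le\varepsilon/2$ on $\X$. Put $W=W_k(q,\varepsilon)$ and $L=p^2\log(2pn/\kappa)$. Then
\[
W-CL\ \le\ \log N_k(g,\varepsilon)\ \le\ D_k(g,\varepsilon)\ \le\ W+CL+Cp^2\log(2+W).
\]
\end{theorem}

In particular, if some cover by $N$ convex sets achieves error $\varepsilon$, then so does a complete tree with at most
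\[
N\cdot\Big(\frac{2pn\,(2+\log N)}{\kappa}\Big)^{Cp^2}
\]
leaf nodes. For polynomial targets of a fixed degree, the overhead is polylogarithmic in $N$, uniformly in the coefficients and in $\varepsilon$.

Theorem~\ref{th:main} contains Theorem~1 of \citet{CAM}. Given an arbitrary compact set $\X$, scale it so that $\X+\kappa B\subset B$ and choose $q$ by the Weierstrass theorem. Then apply Theorem~\ref{th:main} to the target $q$ on the $\kappa$-thick set $\X+\kappa B$, with tolerance $\varepsilon/2$. The upper bound thus holds on every compact set, provided that the supremum defining $W$ is taken over its $\kappa$-neighborhood.

For smooth targets, the leading term is determined by one integer.

\begin{theorem}\label{th:rank}
Let $\X$ be compact and $\kappa$-thick, and let $g$ be of class $C^s$ in a neighborhood of $\X$, with $s\ge2$ an integer. Let $k\in\{0,1\}$ and $r=\max_{x\in\X}\rank H_kg(x)$. As $\varepsilon\to0$,
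\[
\frac r2\log\frac1\varepsilon-O(1)\le\log N_k(g,\varepsilon)\le D_k(g,\varepsilon)
\le\Big(\frac r2+\frac{p_k-r}{s}\Big)\log\frac1\varepsilon+O\Big(\log\log\frac1\varepsilon\Big).
\]
Hence $D_k(g,\varepsilon)/\log(1/\varepsilon)\to r/2$ if $g$ is $C^\infty$. If $g$ is real-analytic in a neighborhood of $\X$, then
\[
D_k(g,\varepsilon)=\frac r2\log\frac1\varepsilon+O\Big(\log\log\frac1\varepsilon\Big).
\]
The implied constants may depend on $g$, $\X$ and $s$.
\end{theorem}

The case $r=p_k$ gives the known exponents $p/2$ and $(p+1)/2$, for which the constructions cited in Section~\ref{sec:previous} need no $\log\log$ term. Every $C^\infty$ target with $r<p_k$ has a strictly smaller exponent. The rank need not be constant, and the kernel may rotate. For example, let $p$ be even and $g(x)=\sum_{j=1}^{p/2}(x_{2j-1}^2+x_{2j}^2)^{1/2}$, on a convex body where no term vanishes. There is no fixed direction along which $g$ is affine. Nevertheless $r=p/2$ for $k=1$, so the least depth is asymptotically half that of a uniform grid.

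The last result shows that the remainder for analytic targets has the right order, and that trees cannot match covers within a constant factor.

\begin{theorem}\label{th:sharp}
Let $\X=[-\frac12,\frac12]^3$ and
\[
g(x_1,x_2,t)=\frac{x_1^2-x_2^2+2tx_1x_2}{1+t^2}.
\]
There are constants $c,C>0$ such that, for all small $\varepsilon$, we have $c/\varepsilon\le N_1(g,\varepsilon)\le C/\varepsilon$, while every tree with hyperplane splits, affine leaves and uniform error at most $\varepsilon$, complete or not, has at least $c\,\varepsilon^{-1}\log(1/\varepsilon)$ leaf nodes. Consequently,
\[
\log\log\frac1\varepsilon-C\le D_1(g,\varepsilon)-\log N_1(g,\varepsilon)\le C\log\log\frac1\varepsilon.
\]
\end{theorem}

Theorems~\ref{th:rank} and~\ref{th:sharp} are proved in Appendices~\ref{app:rank} and~\ref{app:sharp}.

\section{A general construction scheme}\label{sec:scheme}

In this section and in Appendices~\ref{app:scheme} and~\ref{app:estimates}, we fix $k$ and a real polynomial $q$ of degree at most $n$, and we approximate $q$ with error $1$. The construction is guided by a potential that measures how many levels are still needed inside an ellipsoid.

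\subsection{The potential and the splitting rule}

For $y,h\in\C^p$, let $R_y(h)$ be $q(y+h)$ minus its Taylor polynomial of degree $k$ in $h$. For $A\in\C^{p\times p}$, define
\begin{align*}
F(y,A)&=\max_{w\in\B}|R_y(Aw)|,\\
\psi(y,A)&=\min\big\{-\log|\det G|:\ G\in\C^{p\times p},\ \|G\|\le1,\ F(y,AG)\le1\big\},\\
\Psi(y,A)&=\max_{w\in\B}\psi(y+Aw,A).
\end{align*}
A matrix $G$ satisfying the two constraints is called \emph{feasible} for $(y,A)$. Thus $\psi\ge0$ measures how much the ellipsoid $y+A\B$ must shrink about $y$ before one leaf model suffices. We write $u(y)=\psi(y,I)$.

The three functions are unchanged when $A$ is multiplied on the right by a unitary matrix. For $0\le t\le1$, the Schwarz lemma gives
\begin{equation}\label{eq:schwarz}
F(y,tA)\le t^{k+1}F(y,A),\qquad\text{and hence}\qquad\psi(y,tA)\le\psi(y,A).
\end{equation}
If $|w|\le\eta\le1$, then $y+Aw+(1-\eta)A\B\subset y+A\B$, so
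\begin{equation}\label{eq:shift}
\Psi\big(y+Aw,(1-\eta)A\big)\le\Psi(y,A).
\end{equation}

We use complex ellipsoids because they give the following exact property.

\begin{lemma}\label{lem:psh}
The function $\psi$ is finite, continuous and plurisubharmonic on $\C^p\times\C^{p\times p}$. Moreover, $u(y)\le pn\log(1+|y|)+O(1)$, with a constant depending on $q$.
\end{lemma}

It implies that a suitable halving of the volume lowers a large potential by almost one unit.

\begin{lemma}\label{lem:descent}
Let $x$ and $A$ be real, with $\Psi(x,A)\le m$. There is a real lower triangular matrix $T$ with positive diagonal such that
\[
\|T\|\le1,\qquad\det T=\tfrac12,\qquad\Psi(x,AT)\le m-\frac{m}{m+2p}.
\]
\end{lemma}

The tree is grown in stages. At the start of a stage, each current node has an ellipsoid and a much smaller concentric box, which contains all the input vectors routed to the node. We shrink the ellipsoid by Lemma~\ref{lem:descent}, enclose the box in a box aligned with the new coordinates, and bisect the latter. If the enclosure cost a constant factor in volume at each stage, the leading term of the depth would change. We avoid this by giving the box geometrically graded sides, so that a triangular change of coordinates wastes almost no volume.

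\begin{proposition}\label{prop:tree}
Let $\X\subset B$, $0<\rho\le1$ and $m\ge2$. Suppose that $u(y)\le m$ for all $y\in\C^p$ within distance $2\rho$ of $\X$. Then
\[
D_k(q,1)\le m+p\log(1/\rho)+Cp^2\log(pm).
\]
\end{proposition}

These three statements are proved in Appendix~\ref{app:scheme}.

\subsection{Estimates of the potential}

It remains to compare $u$ with covers and with the Hessian. Put
\[
\sigma=pn,\qquad\alpha=\tfrac12(4\sigma)^{-2p},\qquad\delta=\frac{\alpha}{8p\sigma}.
\]
With $L$ as in Theorem~\ref{th:main}, we have $p\log(1/(\kappa\delta))\le CL$. The following result is proved in Appendix~\ref{app:estimates}.

\begin{proposition}\label{prop:est}
Let $K\subset B$ be a convex body containing a ball of radius $\kappa$.
\begin{enumerate}
\item[(i)] For every $x\in\R^p$, we have $\Theta(H_kq(x))\le u(x)+Cp$.
\item[(ii)] If $K$ is the union of $N$ convex sets, on each of which $q$ is within $3$ of a polynomial of degree at most $k$, then $u\le\log N+CL$ on $K$.
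\item[(iii)] For every $y\in\C^p$ within distance $\kappa\delta$ of $K$, we have $u(y)\le\max_K\Theta(H_kq)+CL$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Multiplying $g$ and $q$ by $2/\varepsilon$, we may assume that $\varepsilon=2$ and $|g-q|\le1$. Then $W\le\sup_\X\Theta(H_kq)\le W+p$. Apply Proposition~\ref{prop:est} to each of the convex bodies whose union is $\X$. Parts (i) and (ii) give $W\le\log N_k(g,2)+CL$. By part (iii), Proposition~\ref{prop:tree} applies with $\rho=\kappa\delta/2$ and $m=W+CL$. Since $p^2\log(pm)\le CL+p^2\log(2+W)$, we obtain
\[
D_k(g,2)\le D_k(q,1)\le W+CL+Cp^2\log(2+W).\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:conclusions}

We have turned the universal approximation property of SRTs into a formula for the least depth. It gives the exact leading constant for every $C^\infty$ target, with constant or affine leaves. For analytic targets and affine leaves, it also gives the exact worst-case order of the second term.

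The formula is informative when its remainder is small compared with $W$. This can fail in high dimension, and for rough targets, which need polynomials of large degree. We do not know whether the factor $p^2$ in Theorem~\ref{th:main} and the term $(p_k-r)/s$ in Theorem~\ref{th:rank} are optimal, or whether the $\log\log$ term is needed for constant leaves. Like the theorem that they strengthen, our results concern the existence of trees. Whether a training algorithm finds trees of this depth is a separate question.

\begin{thebibliography}{99}\small
\bibitem[Arya et al.(2017)]{AFM} S. Arya, G.\,D. da Fonseca, D.\,M. Mount. Optimal approximate polytope membership. \emph{Proc. SODA}, 2017.
\bibitem[Brudnyi and Ganzburg(1973)]{BG} Yu.\,A. Brudnyi, M.\,I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
\bibitem[Cattaneo et al.(2024)]{CCK} M.\,D. Cattaneo, R. Chandak, J.\,M. Klusowski. Convergence rates of oblique regression trees for flexible function libraries. \emph{Ann. Statist.} 52, 2024.
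\bibitem[Chazelle(1984)]{Chazelle} B. Chazelle. Convex partitions of polyhedra: a lower bound and worst-case optimal algorithm. \emph{SIAM J. Comput.} 13, 1984.
\bibitem[Cohen and Mirebeau(2011)]{CM} A. Cohen, J.-M. Mirebeau. Adaptive and anisotropic piecewise polynomial approximation. arXiv:1101.1587, 2011.
\bibitem[Coifman et al.(1982)]{CCRSW} R. Coifman, M. Cwikel, R. Rochberg, Y. Sagher, G. Weiss. A theory of complex interpolation for families of Banach spaces. \emph{Adv. Math.} 43, 1982.
\bibitem[Consolo et al.(2025)]{CAM} A. Consolo, E. Amaldi, A. Manno. Soft regression trees: a model variant and a decomposition training algorithm. arXiv:2501.05942, 2025.
\bibitem[Davydov(2012)]{Davydov} O. Davydov. Approximation by piecewise constants on convex partitions. \emph{J. Approx. Theory} 164, 2012.
\bibitem[Davydov et al.(2020)]{DKS} O. Davydov, O. Kozynenko, D. Skorokhodov. Optimal approximation order of piecewise constants on convex partitions. \emph{J. Complexity} 58, 2020.
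\bibitem[Gressman(2019)]{Gressman} P.\,T. Gressman. On the Oberlin affine curvature condition. \emph{Duke Math. J.} 168, 2019.
\bibitem[Hartman and Nirenberg(1959)]{HN} P. Hartman, L. Nirenberg. On spherical image maps whose Jacobians do not change sign. \emph{Amer. J. Math.} 81, 1959.
\bibitem[Kempf and Ness(1979)]{KN} G. Kempf, L. Ness. The length of vectors in representation spaces. \emph{Lecture Notes in Math.} 732, Springer, 1979.
\bibitem[Kiselman(1978)]{Kiselman} C.\,O. Kiselman. The partial Legendre transformation for plurisubharmonic functions. \emph{Invent. Math.} 49, 1978.
\bibitem[Klimek(1991)]{Klimek} M. Klimek. \emph{Pluripotential Theory}. Oxford University Press, 1991.
\bibitem[Li et al.(2026a)]{LLX} H. Li, H. Lin, J. Xu. Hinge regression tree: a Newton method for oblique regression tree splitting. arXiv:2602.05371, 2026.
\bibitem[Li et al.(2026b)]{LXY} H. Li, J. Xu, H. Yan. Hinge regression trees and HRT-Boost: Newton-optimized oblique learning for compact tabular models. arXiv:2605.23422, 2026.
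\bibitem[Li and Yang(2021)]{LY1} J. Li, T. Yang. Decoupling for smooth surfaces in $\R^3$. arXiv:2110.08441, 2021.
\bibitem[Li and Yang(2025)]{LY2} J. Li, T. Yang. Decoupling for degenerate hypersurfaces. arXiv:2507.02134, 2025.
\bibitem[Loeb(1985)]{Loeb} J.-J. Loeb. Action d'une forme r\'eelle d'un groupe de Lie complexe sur les fonctions plurisousharmoniques. \emph{Ann. Inst. Fourier} 35, 1985.
\bibitem[Mirebeau(2010)]{Mirebeau} J.-M. Mirebeau. Optimal meshes for finite elements of arbitrary order. \emph{Constr. Approx.} 32, 2010.
\bibitem[Nesterov and Nemirovskii(1994)]{NN} Yu. Nesterov, A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem[Paterson and Yao(1990)]{PY} M.\,S. Paterson, F.\,F. Yao. Efficient binary space partitions for hidden-surface removal and solid modeling. \emph{Discrete Comput. Geom.} 5, 1990.
\bibitem[Pirani(2026)]{Pirani} F.\,M. Pirani. DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319, 2026.
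\bibitem[Wiener and Masani(1957)]{WM} N. Wiener, P. Masani. The prediction theory of multivariate stochastic processes, I. \emph{Acta Math.} 98, 1957.
\end{thebibliography}

\appendix

\section{Analysis of the construction scheme}\label{app:scheme}

We use the following factorization theorem \citep[Theorem~7.13]{WM}.

\begin{theorem}[Wiener--Masani]\label{th:WM}
Let $P$ be a positive definite Hermitian matrix function on the unit circle, with $P$ and $\log\det P$ integrable. There is a square matrix function $\Gamma$ on the unit disc, with entries in the Hardy space $H^2$, such that $\Gamma\Gamma^*=P$ almost everywhere on the circle and $2\log|\det\Gamma(0)|$ is the mean of $\log\det P$.
\end{theorem}

We also use Cauchy's inequality in this form: if a polynomial is bounded by $b$ on $\B$, then so is each of its homogeneous parts. Its Taylor remainder of degree $k$ at $0$ is then bounded by $(k+2)b$ on $\B$.

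\begin{proof}[Proof of Lemma~\ref{lem:psh}]
By \eqref{eq:schwarz}, the matrix $I/\max\{1,F(y,A)\}$ is feasible. Hence $\psi$ is finite, and the growth bound follows from $F(y,I)=O((1+|y|)^n)$. The function $F$ is continuous and the set $\{\|G\|\le1\}$ is compact, so the minimum is attained and $\psi$ is lower semicontinuous. If $G$ is optimal and $0<t<1$, then $F(y,tAG)<1$, so $tG$ is feasible at all nearby points. Hence $\psi$ is also upper semicontinuous.

Let $z\mapsto(y(z),A(z))$ be a complex affine map, and let $\eta>0$. By the last observation and compactness, there is a function $G(z)$ on the unit circle, constant on each of finitely many arcs, such that $G(z)$ is feasible for $(y(z),A(z))$ and
\[
-\log|\det G(z)|\le\psi(y(z),A(z))+\eta.
\]
Apply Theorem~\ref{th:WM} to $P=GG^*$. Almost everywhere on the circle, $\Gamma(z)$ is $G(z)$ times a unitary matrix, so it is feasible. In particular, $\Gamma$ is bounded in the disc. For $w\in\B$, the functions $\Gamma(z)w$ and $R_{y(z)}(A(z)\Gamma(z)w)$ are bounded and holomorphic, and their boundary values have norm at most $1$. By the maximum principle, $\Gamma(0)$ is feasible for $(y(0),A(0))$. Thus $\psi(y(0),A(0))\le-\log|\det\Gamma(0)|$, which is at most $\eta$ plus the mean of $\psi(y(z),A(z))$ on the circle. Letting $\eta\to0$ proves plurisubharmonicity.
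\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
We first show that the minimum defining $\psi(x,A)$ is attained at a real positive definite matrix. Let $G$ be optimal. Since $q$, $x$ and $A$ are real, $\overline G$ is optimal too. Write
\[
GG^*=\Sigma^{1/2}(I+\Xi)\Sigma^{1/2},\qquad\overline{GG^*}=\Sigma^{1/2}(I-\Xi)\Sigma^{1/2},
\]
where $\Sigma=\re(GG^*)$ is positive definite and $\Xi$ is Hermitian with purely imaginary entries. Both $I+\Xi$ and $I-\Xi$ are positive definite. The function
\[
\Gamma(z)=\Sigma^{1/2}(I+\Xi)^{(1-z)/2}(I-\Xi)^{z/2}
\]
is holomorphic and bounded on the strip $0\le\re z\le1$. On the two boundary lines it equals $G$ or $\overline G$ times a unitary matrix. By the three lines theorem, applied to $\Gamma(z)w$ and $R_x(A\Gamma(z)w)$, the real matrix $\Gamma(\frac12)=\Sigma^{1/2}(I-\Xi^2)^{1/4}$ is feasible. Its determinant is $|\det G|$. Multiplying on the right by an orthogonal matrix gives a real positive definite optimal matrix $G_0$.

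Next, let $G_1=G_0/4$. We show that $\Psi(x,AG_1)=0$. By \eqref{eq:schwarz}, the polynomial $f(w)=R_x(AG_0w)$ is bounded by $2^{-k-1}$ on $\frac12\B$. Let $y=x+AG_1w_0$ with $w_0\in\B$. Then $w\mapsto R_y(AG_1w)$ is the Taylor remainder at $0$ of $w\mapsto f((w_0+w)/4)$. Hence $F(y,AG_1)\le(k+2)2^{-k-1}\le1$, and $\psi(y,AG_1)=0$.

Finally, by Lemma~\ref{lem:psh}, the continuous function $z\mapsto\Psi(x,AG_1^z)$ is a supremum of subharmonic functions, so it is subharmonic on $\C$. It depends only on $\re z$, because $G_1^{it}$ is unitary for real $t$. It is therefore convex in $\re z$. With $\theta=1/(m+2p)$, we get $\Psi(x,AG_1^\theta)\le(1-\theta)m$. Moreover, $\|G_1^\theta\|\le1$ and $-\log\det G_1^\theta=\theta(\psi(x,A)+2p)\le1$. Multiply $G_1^\theta$ by a scalar in $(0,1]$ to make its determinant $1/2$, and on the right by an orthogonal matrix to make it lower triangular with positive diagonal. By \eqref{eq:shift} and unitary invariance, neither operation increases $\Psi$.
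\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let $m_0=m$ and $m_{j+1}=m_j-m_j/(m_j+2p)$. At each step, $m_j+2p\ln m_j$ decreases by at least $\frac{m_j}{m_j+2p}+\frac{2p}{m_j+2p}=1$. Hence $m_J<1$ for $J=\lceil m+2p\ln m\rceil$. Put
\[
\gamma=\frac1{16J},\qquad\gamma_i=\gamma^{p+1-i}\quad(i=1,\dots,p).
\]
A \emph{box of stage $j$} is a set $Q=x+A\prod_i[-a_i,a_i]$, given together with a real $x$, a real invertible $A$ and a vector $a$ such that
\[
\Psi(x,A)\le m_j,\qquad\gamma_i/2<a_i\le\gamma_i.
\]
These conditions imply $|a|\le2\gamma$ and $\sum_{l<i}a_l\le2\gamma\gamma_i\le4\gamma a_i$.

\emph{Initialization.} By coordinate bisections, split $[-1,1]^p$ into boxes with half-sides $\rho a_i$, where $\gamma_i/2<a_i\le\gamma_i$. This takes at most $p\log(1/\rho)+p^2\log(1/\gamma)+p$ levels. Boxes disjoint from $\X$ become leaf nodes. The center $x$ of any other box is within $\rho$ of $\X$, so $\Psi(x,\rho I)\le m$ by \eqref{eq:schwarz} and the hypothesis. These are boxes of stage $0$.

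\emph{From stage $j$ to stage $j+1$.} Given a box $Q$ of stage $j$, take $T$ from Lemma~\ref{lem:descent}, so that $\Psi(x,AT)\le m_{j+1}$. The singular values of $T$ are at most $1$ and have product $1/2$, and the same holds for its diagonal entries. Thus $\|T^{-1}\|\le2$ and $\frac12\le T_{ii}\le1$. If $|v_l|\le a_l$ for all $l$, triangularity gives
\[
|(T^{-1}v)_i|\le\frac{a_i}{T_{ii}}+2\sum_{l<i}a_l\le(1+8\gamma)\frac{a_i}{T_{ii}}.
\]
Hence $Q\subset\widetilde Q=x+A'\prod_i[-\tilde a_i,\tilde a_i]$, where
\[
A'=(1-6\gamma)AT,\qquad\tilde a_i=\frac{1+8\gamma}{1-6\gamma}\cdot\frac{a_i}{T_{ii}}\ge a_i.
\]
Choose integers $d_i\ge0$ with $a_i'=2^{-d_i}\tilde a_i\in(\gamma_i/2,\gamma_i]$. Bisect $\widetilde Q$ through $d_i$ levels in its $i$-th coordinate, for each $i$. All these splits are hyperplanes. Every resulting box has a center $x'=x+ATw$ with $|w|\le2(1+8\gamma)|a|\le6\gamma$. By \eqref{eq:shift}, $\Psi(x',A')\le m_{j+1}$, so it is a box of stage $j+1$. It contains all the points of $\X$ routed to its node. The number of levels used is
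\[
\sum_id_i=1+p\log\frac{1+8\gamma}{1-6\gamma}+\sum_i\log\frac{a_i}{a_i'}.
\]
Along a path, the last sums telescope to at most $p$. Since $J\gamma=1/16$, the $J$ stages use at most $J+Cp$ levels.

\emph{Leaf nodes.} For a box $Q$ of stage $J$ we have $\psi(x,A)<1$. The singular values of an optimal $G$ then exceed $1/2$, so $AG\B\supset\frac12A\B\supset Q-x$. The Taylor polynomial of $q$ at $x$ of degree $k$ is thus within $1$ of $q$ on $Q$, and we assign it to the leaf node. The total depth is at most $J+p\log(1/\rho)+p^2\log(16J)+Cp$, which gives the stated bound.
\end{proof}

\section{Proof of the estimates of the potential}\label{app:estimates}

\subsection{From most points to all points}

We need two classical results. The first is the inequality of \citet{BG}, with the Chebyshev polynomial of degree $d$ at $t\ge1$ bounded by $(t+\sqrt{t^2-1})^d$. It is stated there for real polynomials and extends to complex ones by considering $\re(e^{i\theta}P)$. The second is part of \citet[Theorem~5.1.7]{Klimek}.

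\begin{theorem}[Brudnyi--Ganzburg]\label{th:BG}
Let $K\subset\R^p$ be a convex body, let $0<t<1$, and let $S\subset K$ be compact with $\vol S\ge(1-t^{2p})\vol K$. Every polynomial $P$ of degree $d$ satisfies $\max_K|P|\le\big(\frac{1+t}{1-t}\big)^d\max_S|P|$.
\end{theorem}

\begin{theorem}[Siciak--Zaharjuta]\label{th:SZ}
Let $S\subset\C^p$ be compact, $y\in\C^p$ and $b\ge0$. Suppose that $|P(y)|\le e^{b\deg P}\max_S|P|$ for all nonzero polynomials $P$. Then $v(y)\le b$ for every plurisubharmonic function $v$ on $\C^p$ with $v\le0$ on $S$ and $v(z)\le\ln(1+|z|)+O(1)$.
\end{theorem}

\begin{lemma}\label{lem:spread}
Let $K\subset\R^p$ be a convex body containing a ball of radius $\kappa$. Let $S\subset K$ be compact with $\vol S\ge(1-\alpha)\vol K$, and let $y\in\C^p$ be within distance $\kappa\delta$ of $K$. Then $|P(y)|\le e^{d/\sigma}\max_S|P|$ for every polynomial $P$ of degree $d$, and $u(y)\le\max_Su+2$.
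\end{lemma}

\begin{proof}
Dilate $K$ by the factor $1+\alpha/p$ about the center of the ball. The resulting body $K'$ contains $K+2\tau B$, where $\tau=\alpha\kappa/(2p)$. Also, $\vol S\ge(1-\alpha)e^{-\alpha}\vol K'\ge(1-2\alpha)\vol K'$. Theorem~\ref{th:BG} with $t=1/(4\sigma)$ gives $\max_{K'}|P|\le e^{3d/(4\sigma)}\max_S|P|$.

Write $y=y_1+iy_2$ with real $y_1,y_2$. Both $|y_2|$ and the distance from $y_1$ to $K$ are at most $\kappa\delta=\tau/(4\sigma)$. The segment with center $y_1$, direction $y_2$ and half-length $\tau$ therefore lies in $K'$. Bernstein's inequality for a univariate polynomial $f$ of degree at most $d$ gives $|f(is)|\le(s+\sqrt{1+s^2})^d\max_{[-1,1]}|f|\le e^{ds}\max_{[-1,1]}|f|$ for $s\ge0$. With $s=|y_2|/\tau$, we get $|P(y)|\le e^{d/(4\sigma)}\max_{K'}|P|$. This proves the first assertion. The second follows from Lemma~\ref{lem:psh} and Theorem~\ref{th:SZ}, with $b=1/\sigma$ and $v=(u-\max_Su)(\ln2)/\sigma$.
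\end{proof}

\begin{lemma}\label{lem:real}
Let $Y\subset\R^p$ be a convex body of diameter at most $2$, and let $|q-\ell|\le3$ on $Y$, where $\deg\ell\le k$. Then $u(x)\le\log(\vol B/\vol Y)+CL$ for all $x\in Y$.
\end{lemma}

\begin{proof}
By John's theorem, $y_0+EB\subset Y\subset y_0+pEB$ for some $y_0$ and $E$. Thus $\|E\|\le1$ and $|\det E|\ge p^{-p}\vol Y/\vol B$. Apply the first assertion of Lemma~\ref{lem:spread} with $K=S=E^{-1}(Y-y_0)$ and radius $1$. It gives $|q-\ell|\le3e$ on $x+\delta E\B$. Hence $F(x,\delta E)\le9e<25$. By \eqref{eq:schwarz}, $\delta E/25$ is feasible for $(x,I)$, so $u(x)\le\log(\vol B/\vol Y)+p\log(25p/\delta)$.
\end{proof}

\subsection{Hessian ellipsoids at most points}

At a given point, the Hessian does not control the higher derivatives. The next lemma shows that it does so, in the sense that we need, outside a set of small volume.

\begin{lemma}\label{lem:generic}
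Let $K\subset B$ be a convex body containing a ball of radius $\kappa$. There is a compact set $S\subset K$ with $\vol S\ge(1-\alpha)\vol K$ such that $u(x)\le\Theta(H_kq(x))+CL$ for all $x\in S$.
\end{lemma}

\begin{proof}
Put $v=(1-k)\nabla q$ and $M=\nabla^2q+vv^T$. The tensor
\begin{equation}\label{eq:sym}
\partial_aM_{bc}+v_aM_{bc}
\end{equation}
is symmetric in $a,b,c$. Indeed, it equals $\partial_a\partial_b\partial_cq$ if $k=1$, and $e^{-q}\partial_a\partial_b\partial_ce^q$ if $k=0$.

\emph{Step 1: the set $S$.} Let $\mathcal P$ consist of the minors of $M$ and the components of $v$. These are at most $5^p$ polynomials of degree at most $d=2pn$. Let
\[
\Omega=\frac{10^p\,p\,(d+1)^{p+2}}{\alpha\vol K}\ge1.
\]
Since $\vol K\ge(\kappa/\sqrt p)^p$, we have $p\log\Omega\le CL$. Let $S$ be the set of all $x\in K$ such that
\[
|\partial_i\partial^\beta P(x)|\le\Omega\,|\partial^\beta P(x)|\qquad\text{for all $P\in\mathcal P$, all multi-indices $\beta$ and all $i$.}
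\]
For a nonzero univariate polynomial $f$ of degree at most $d$, the identity $f'/f=\sum_j(t-z_j)^{-1}$ shows that $|f'|>\Omega|f|$ only within distance $d/\Omega$ of a root $z_j$. This is a set of length at most $2d^2/\Omega$. By Fubini's theorem, each inequality defining $S$ fails on a subset of $[-1,1]^p$ of volume at most $2^pd^2/\Omega$. At most $5^pp(d+1)^p$ of them are nontrivial, so $\vol(K\setminus S)\le\alpha\vol K$.

Fix $x\in S$. Then $|\partial^\beta P(x)|\le\Omega^{|\beta|}|P(x)|$ for $P\in\mathcal P$. For real $y$ with $|y-x|\le1/(4p\Omega)$, Taylor's formula gives
\[
|P(y)|\ge(2-e^{1/4})|P(x)|,\qquad|\partial_iP(y)|\le\Omega e^{1/4}|P(x)|\le2\Omega|P(y)|.
\]
Let $\wedge^jM$ be the array of the minors of order $j$, with the Euclidean norm of its entries, and let $\Omega_1=2p\Omega$. For every such $y$ and every unit direction $\xi$,
\begin{equation}\label{eq:tame}
|\partial_\xi\wedge^jM(y)|\le\Omega_1|\wedge^jM(y)|\quad(j=1,\dots,p),\qquad|\partial_\xi v(y)|\le\Omega_1|v(y)|.
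\end{equation}
These inequalities are invariant under orthogonal changes of coordinates.

\emph{Step 2: the derivatives of $M$.} Fix such a $y$. Choose fixed orthonormal coordinates in which $M(y)=\diag(\lambda_1,\dots,\lambda_p)$ with $|\lambda_1|\ge\dots\ge|\lambda_p|$. All quantities in this step are evaluated at $y$. Put $\mu_a=(1+\lambda_a^2)^{1/2}$ and $\Omega_2=2^{p+1}\Omega_1$. We claim that
\begin{equation}\label{eq:entries}
|\partial_aM_{bc}|\le\Omega_2|\lambda_b|\qquad\text{for all $a$ and all $b\le c$.}
\end{equation}
Let $s=\rank M(y)$. We use \eqref{eq:tame} and $|\wedge^jM|\le2^p|\lambda_1\cdots\lambda_j|$ in three cases.
\begin{itemize}
\item If $b\le s$ and $c>b$, the minor with rows $1,\dots,b$ and columns $1,\dots,b-1,c$ has derivative $\lambda_1\cdots\lambda_{b-1}\partial_aM_{bc}$. This gives \eqref{eq:entries}.
\item If $b=c\le s$, note that the leading principal minor of order $j\le s$ has derivative $\lambda_1\cdots\lambda_j\sum_{i\le j}\partial_aM_{ii}/\lambda_i$. Each such sum is thus at most $2^p\Omega_1$ in modulus. Subtract the sums for $j=b$ and $j=b-1$.
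\item If $b>s$, the minor with rows $1,\dots,s,b$ and columns $1,\dots,s,c$ has derivative $\lambda_1\cdots\lambda_s\partial_aM_{bc}$. This vanishes, because $\wedge^{s+1}M=0$.
\end{itemize}
We also have
\begin{equation}\label{eq:grad}
|v_a|\le\Omega_2\,\mu_a^{1/2}.
\end{equation}
This is trivial for $k=1$. For $k=0$, the $a$-th column of $M$ is $\partial_av+v_av$, so $|v_a||v|\le|\lambda_a|+\Omega_1|v|$. Hence either $|v_a|\le2\Omega_1$, or $v_a^2\le|v_a||v|\le2|\lambda_a|$.

By \eqref{eq:grad}, $|v_aM_{bc}|\le\Omega_2(\mu_a\mu_b\mu_c)^{1/2}$ for all indices. For $a\le b\le c$ we have $|\lambda_b|\le(\mu_a\mu_b\mu_c)^{1/2}$, so \eqref{eq:entries} bounds the tensor \eqref{eq:sym} by $2\Omega_2(\mu_a\mu_b\mu_c)^{1/2}$. By symmetry, this bound holds for every order of the indices. Therefore
\begin{equation}\label{eq:third}
|\partial_aM_{bc}|\le3\Omega_2(\mu_a\mu_b\mu_c)^{1/2}\qquad\text{for all $a,b,c$.}
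\end{equation}

\emph{Step 3: the ellipsoid.} Let $V=(I+M^2)^{1/2}$, which is a smooth matrix function, and let $|h|_y^2=h^TV(y)h$. Differentiating $V^2=I+M^2$ in the coordinates of Step~2 gives $(\mu_b+\mu_c)\partial_aV_{bc}=(\lambda_b+\lambda_c)\partial_aM_{bc}$, so $|\partial_aV_{bc}|\le|\partial_aM_{bc}|$. Put $\Omega_3=3p^2\Omega_2$. From \eqref{eq:grad}, \eqref{eq:third} and the Cauchy--Schwarz inequality we obtain, for $|y-x|\le1/(4p\Omega)$ and $h\in\R^p$,
\[
|h^T(\partial_hV(y))h|\le\Omega_3|h|_y^3,\qquad|v(y)^Th|\le\tfrac13\Omega_3|h|_y,\qquad|h^TM(y)h|\le|h|_y^2.
\]
Let $Y=\{x+h:|h|_x\le1/\Omega_3\}$. Since $|h|\le|h|_x$, these inequalities hold at all $y\in Y$. For $x+h\in Y$ with $h\ne0$, put $\nu(t)=|h|_{x+th}$. The first inequality gives $|(1/\nu)'|\le\Omega_3/2$, so $\nu\le2/\Omega_3\le1$ on $[0,1]$. By the other two, the derivative of order $k+1$ of $t\mapsto q(x+th)$ is at most $1$ in modulus on $[0,1]$. Thus $q$ is within $1$ of its Taylor polynomial of degree $k$ at $x$ on $Y$. As $\vol Y=\Omega_3^{-p}(\det V(x))^{-1/2}\vol B$, Lemma~\ref{lem:real} gives
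\[
u(x)\le\Theta(M(x))+p\log\Omega_3+CL\le\Theta(M(x))+CL.
\]
For $k=1$ we have $M=H_1q$. For $k=0$, the identity
\[
\det(Z+\xi\eta^T)=\det Z-\det\begin{pmatrix}Z&\xi\\ \eta^T&0\end{pmatrix}
\]
writes each minor of $M$ as a difference of two minors of $H_0q$, and no minor of $H_0q$ is used twice. By \eqref{eq:CB}, $\Theta(M)\le\Theta(H_0q)+\frac14$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:est}}

For a $p\times p$ matrix $G$, let $\widehat G=G$ if $k=1$ and $\widehat G=\diag(G,1)$ if $k=0$. Let $Z$ be real symmetric of order $p_k$, let $G$ be complex and invertible with $\|G\|\le1$, and let $b\ge1$. Then
\begin{equation}\label{eq:sv}
\|\widehat G^TZ\widehat G\|\le b\quad\Longrightarrow\quad\Theta(Z)\le-\log|\det G|+\tfrac12p_k\log(2b).
\end{equation}
Indeed, all the singular values of $\widehat G^{-1}$ are at least $1$. Since norms of exterior powers are submultiplicative, the product of the $j$ largest singular values of $Z$ is at most $b^j|\det G|^{-2}$. Take for $j$ the number of those exceeding $1$, and use $1+\lambda^2\le2\max\{1,\lambda^2\}$.

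(i) Let $G$ be optimal for $(x,I)$. The homogeneous parts of $w\mapsto R_x(Gw)$ are bounded by $1$ on $\B$. By polarization, $\|G^T\nabla^2q(x)G\|\le2$. If $k=0$, we also have $|G^T\nabla q(x)|\le1$. Apply \eqref{eq:sv} with $Z=H_kq(x)$ and $b=3$.

(ii) Replace the $N$ sets by their closures, and let $S$ be the union of those of volume at least $\alpha\vol K/N$. Then $\vol S\ge(1-\alpha)\vol K$. By Lemma~\ref{lem:real}, $u\le\log(N/(\alpha\kappa^p))+CL\le\log N+CL$ on $S$. Lemma~\ref{lem:spread} extends this bound to $K$.

(iii) Apply Lemma~\ref{lem:spread} to the set $S$ of Lemma~\ref{lem:generic}. \qed

\section{Proof of the asymptotic depth formula}\label{app:rank}

In this appendix we prove Theorem~\ref{th:rank}. Implied constants may depend on $g$, $\X$ and $s$.

\emph{Lower bound.} We may assume that $r\ge1$. The interior of $\X$ is dense in $\X$, so some minor of $H_kg$ of order $r$ is nonzero at an interior point. There are thus a closed ball $U\subset\X$ and $c>0$ such that this minor has modulus at least $c$ on the convex hull of $\{H_kg(x):x\in U\}$.

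Let $N=N_k(g,\varepsilon)$. There are a convex body $Y\subset U$ of volume at least $\vol U/N$ and a polynomial $\ell$ of degree at most $k$ with $|g-\ell|\le\varepsilon$ on $Y$. By John's theorem, $Y\supset y_0+EB$ with $\|E\|\le1$ and $-\log|\det E|\le\log N+O(1)$. Fix a smooth probability density $\chi$ supported in the interior of $B$, and put
\[
Z=\int H_kg(y_0+Ew)\,\chi(w)\,dw,\qquad f(w)=(g-\ell)(y_0+Ew).
\]
Since $H_k\ell=0$, we have $\widehat E^TZ\widehat E=\int(H_kf)\chi$. This is $O(\varepsilon)$ by integration by parts. By \eqref{eq:sv}, $\Theta(Z/\varepsilon)\le\log N+O(1)$. By \eqref{eq:CB}, $\Theta(Z/\varepsilon)\ge\frac14\log(c^2\varepsilon^{-2r})$. The lower bound follows.

\emph{Upper bound.} For $a\in\X$ and small $h>0$, let $g_a(z)=g(a+hz)$, and let $q_a$ be its Taylor polynomial of degree $n$ at $0$. We choose $h$ and $n$ so that, for all $a\in\X$, the function $g_a-q_a$ and its partial derivatives of orders $1$ and $2$ are bounded by $\varepsilon/2$ on $B$. In the $C^s$ case, take $n=s-1$ and $h=c\,\varepsilon^{1/s}$ with a small $c>0$. In the analytic case, take a small constant $h$ and $n=O(\log(1/\varepsilon))$; this suffices by compactness and Cauchy's inequality. In both cases, $\varepsilon=O(h^2)$.

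Use $p\log(1/h)+O(1)$ levels to split $[-1,1]^p$ into cubes of diameter at most $h/2$. Let $Q$ be a cube meeting $\X$, and fix $a\in Q\cap\X$. For $x\in Q\cap\X$, choose a convex body $K_x\subset\X$ containing $x$ and a ball of radius $\kappa$. The set
\[
\X_Q=\bigcup_{x\in Q\cap\X}\Big(x+\frac h4(K_x-x)\Big)
\]
satisfies $Q\cap\X\subset\X_Q\subset\X\cap(a+hB)$. Hence $\X'=(\X_Q-a)/h$ is $\kappa/4$-thick.

The matrix $H_kg_a(z)$ is obtained from $H_kg(a+hz)$ by multiplying the first $p$ rows and the first $p$ columns by $h$. On $\X'$, the minors of $H_kg_a/\varepsilon$ of order $j>r$ therefore vanish. Those of order $j\le r$ are $O(h^{2j-2(1-k)}\varepsilon^{-j})$, which is $O(h^{2r-2(1-k)}\varepsilon^{-r})$. The matrices $H_kq_a/\varepsilon$ and $H_kg_a/\varepsilon$ differ by $O(1)$. So do their ordered eigenvalues, and hence their values of $\Theta$. By \eqref{eq:CB}, on $\X'$ we have
\[
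W_k(q_a,\varepsilon)\le\frac r2\log\frac1\varepsilon+(1-k-r)\log\frac1h+O(1).
\]
Apply Theorem~\ref{th:main} to $g_a$ on $\X'$, return to the original coordinates, and attach the resulting tree below the node of $Q$. The total depth is at most
\[
\frac r2\log\frac1\varepsilon+(p_k-r)\log\frac1h+O\Big(\log(2n)+\log\log\frac1\varepsilon\Big).
\]
The two choices of $h$ and $n$ give the two upper bounds. The assertion for $C^\infty$ targets follows by letting $s\to\infty$. \qed

\section{Proof of the gap between trees and covers}\label{app:sharp}

In this appendix we prove Theorem~\ref{th:sharp}. Put $z=x_1+ix_2$, $\omega=1+it$ and $\zeta=z/\omega$. The level sets of $\zeta:\R^3\to\C$ are straight lines, and $g=\re(z^2/\omega)$. For every $\zeta_0\in\C$,
\begin{equation}\label{eq:tube}
g-\re(2\zeta_0z-\zeta_0^2\omega)=\re\frac{(z-\zeta_0\omega)^2}{\omega}=\re\big(\omega(\zeta-\zeta_0)^2\big).
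\end{equation}
The subtracted function is affine. Thus $g$ is within $\varepsilon$ of an affine function on the convex set $\{|z-\zeta_0\omega|\le\sqrt\varepsilon\}$. As $|\zeta|\le1$ and $|\omega|\le2$ on $\X$, it takes $O(1/\varepsilon)$ such sets to cover $\X$.

Let $\nabla\zeta$ denote the real $2\times3$ Jacobian matrix of $\zeta$. Differentiating \eqref{eq:tube} twice at a point where $\zeta=\zeta_0$ gives
\begin{equation}\label{eq:hess}
\nabla^2g=(\nabla\zeta)^T\Sigma\,\nabla\zeta,\qquad\Sigma=2\begin{pmatrix}1&-t\\-t&-1\end{pmatrix},\qquad|\det\Sigma|\ge4.
\end{equation}
Hence $r=2$. Theorem~\ref{th:rank} gives $N_1(g,\varepsilon)\ge c/\varepsilon$ and $D_1(g,\varepsilon)\le\log(1/\varepsilon)+O(\log\log(1/\varepsilon))$. It remains to bound the number of leaf nodes from below.

For a compact set $Y\subset\X$, let $\mathcal A(Y)$ be the area of $\zeta(Y)$, that is, the measure of the level lines meeting $Y$. We show that a leaf cell meets few lines, whereas an average line meets many leaf cells.

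\begin{claim}\label{cl:leaf}
If $g$ is within $\varepsilon$ of an affine function $\ell$ on a convex body $Y\subset\X$, then $\mathcal A(Y)\le C\varepsilon$. Moreover, every slice of $Y$ at a fixed $t$ has area at most $C\varepsilon$.
\end{claim}

\begin{proof}
By John's theorem, $Y=y_0+EY'$ with $B\subset Y'\subset3B$ and $\|E\|\le1$. The function $f(w)=(g-\ell)(y_0+Ew)$ has the form $P(w)/(1+t(w)^2)$. Here $t(w)$ is affine with gradient of norm at most $1$, and $P$ has degree at most $3$ and is bounded by $2\varepsilon$ on $B$. The coefficients of $P$ are $O(\varepsilon)$, so $\|\nabla^2f\|\le C\varepsilon$ on $Y'$. By \eqref{eq:hess}, the principal minors of order $2$ of $\nabla^2f$ are $\det\Sigma$ times the squares of the minors of order $2$ of $(\nabla\zeta)E$. The latter minors are therefore $O(\varepsilon)$.

Every line meeting $Y$ meets its boundary, so $\zeta(Y)=\zeta(y_0+E\,\partial Y')$. The surface $\partial Y'$ has area at most $36\pi$, and the area formula gives $\mathcal A(Y)\le C\varepsilon$. On a slice, $\zeta$ multiplies areas by $1/(1+t^2)\ge1/2$, which gives the second assertion.
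\end{proof}

\begin{claim}\label{cl:cut}
Let a plane divide a convex polytope $Y\subset\X$ into two convex bodies $Y^+,Y^-$ with common face $\Pi$. Let $s_\Pi(t)$ be the length of the slice of $\Pi$ at $t$, with $s_\Pi=0$ if $t$ is constant on $\Pi$. Then
\[
\mathcal A(Y^+)+\mathcal A(Y^-)-\mathcal A(Y)=\mathcal A(\Pi)\ge\frac18\int s_\Pi(t)^2\,dt.
\]
\end{claim}

\begin{proof}
By convexity, a line meeting both $Y^+$ and $Y^-$ meets $\Pi$. This gives the equality. If $t$ is not constant on $\Pi$, parametrize the plane by $(\tau,t)$ through $z=e^{i\theta}(\tau+i(b+ct))$, with real constants $\theta,b,c$. The Jacobian determinant of $(\tau,t)\mapsto\zeta$ is
\[
\frac1{1+t^2}\Big(c-\frac{\tau+t(b+ct)}{1+t^2}\Big).
\]
It is affine in $\tau$, with slope of modulus at least $1/2$ for $|t|\le1/2$. The integral of its modulus over a $\tau$-interval of length $s$ is thus at least $s^2/8$. A level line meets the plane at most once, unless it lies in the plane. The lines lying in the plane meet its slice at $t=0$, so their values of $\zeta$ form a null set. The area formula now gives the inequality.
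\end{proof}

\begin{claim}\label{cl:entropy}
For a convex polygon $Z$ with area $a>0$ and perimeter $P$, let $\Phi(Z)=a\ln(P/a)$. If a chord of length $s$ divides $Z$ into polygons $Z_1,Z_2$ of positive area, then
\[
\Phi(Z_1)+\Phi(Z_2)-\Phi(Z)\le s^2.
\]
\end{claim}

\begin{proof}
Let $a_i$ and $P_i$ be the area and the perimeter of $Z_i$. The length of a parallel chord is a concave function of its position. Hence on one side, say in $Z_1$, all parallel chords have length at most $s$. If $h$ is the height of $Z_1$ over the chord, then $a_1\le sh$. Since $Z_1$ contains a triangle of base $s$ and height $h$, we have $P_1\ge s+b$, where $b=\sqrt{s^2+4h^2}$. Therefore
\[
\Delta=P-P_2=P_1-2s\ge b-s>0.
\]
The quantity to be bounded equals
\[
a_1\ln\frac{P_1}{\Delta}+a_1\ln\frac{a\Delta}{a_1P}+a_2\ln\frac{aP_2}{a_2P}.
\]
By $\ln x\le x-1$, the last two terms add up to at most $a(\Delta+P_2)/P-a=0$. The first term is
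\[
a_1\ln\Big(1+\frac{2s}{\Delta}\Big)\le sh\ln\frac{b+s}{b-s}=2sh\operatorname{arsinh}\frac{s}{2h}\le s^2.\qedhere
\]
\end{proof}

Consider a tree with $N$ leaf nodes and error at most $\varepsilon$ on $\X$. Take the closures of its cells in $\X$, and remove the splits that leave a cell with empty interior, together with the subtree on that side. By continuity, Claim~\ref{cl:leaf} applies to every remaining leaf cell.

Let $t\in[-\frac12,\frac12]$ differ from the $t$-coordinates of all the vertices of the cells. Then every nonempty slice of a cell has positive area. The slices of the leaf cells arise from the unit square by successive cuts along chords of lengths $s_\Pi(t)$. Their areas $a$ add up to $1$ and are at most $C\varepsilon$, and their perimeters satisfy $P\ge\sqrt a$. Summing Claim~\ref{cl:entropy} over the splits gives
\[
\sum_\Pi s_\Pi(t)^2\ge\sum a\ln\frac Pa-\ln4\ge\frac12\ln\frac1\varepsilon-C.
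\]
Integrate over $t$, sum Claim~\ref{cl:cut} over the splits, and use Claim~\ref{cl:leaf} again:
\[
CN\varepsilon\ \ge\sum_{\text{leaf cells }Y}\mathcal A(Y)\ \ge\ \sum_\Pi\mathcal A(\Pi)\ \ge\ \frac1{16}\ln\frac1\varepsilon-C.
\]
Thus $N\ge c\,\varepsilon^{-1}\log(1/\varepsilon)$ for small $\varepsilon$. Since a tree of depth $D$ has at most $2^D$ leaf nodes, this completes the proof of Theorem~\ref{th:sharp}. \qed

\end{document}
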